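# Optimal cellular storage is PSPACE-hard with one enzyme, a storage network and a limited nutrient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Waldherr and Lindhorst gave explicit inequalities for whether a cell with one nutrient, one enzyme and one storage compound should grow exponentially or store. We keep their three states, objective and single capacity constraint, and replace the storage reaction by a reaction network in quasi steady state. If the nutrient cannot run out, their answer carries over after solving one linear program. With a limited nutrient, we prove that it is PSPACE-hard to decide which growth mode is optimal on a fixed initial time interval. This holds even when one mode is known to fill that interval apart from an exponentially small set of times. The horizon and initial state are fixed, and the storage networks have stoichiometric coefficients $0,\pm1$. Computing the optimal value to a prescribed number of bits is also PSPACE-hard, and is possible in polynomial space for polynomially bounded horizons. We further construct networks with polynomially many reactions in $n$ whose optimal solutions have at least $2^n$ growth phases.

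## 1. Introduction

A growing cell can turn nutrient into enzymes, which increase its later production, or into storage compounds, which only add mass. Dynamic enzyme-cost flux balance analysis (deFBA) treats this choice as an optimal control problem (Waldherr et al., 2015). For a model with one reaction for each product, Waldherr and Lindhorst (2017) obtained explicit optimality criteria. Their solutions have at most one exponential phase, in which enzyme is made, followed by at most one linear phase, in which storage is made. Lindhorst et al. (2018) transferred the switching time formula to larger networks, assuming unlimited nutrient and a two-phase solution.

A modest next step is to let the storage compound be made by a network of reactions, so that the cell can trade rate against yield. The problem stays convex and time-invariant, and it gains no state variables. One might therefore expect criteria of the same kind, with a few linear programs in place of the rate and yield constants.

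Known lower bounds do not exclude this. A parametric linear program can have exponentially many breakpoints (Murty, 1980), but is easy to solve at any given parameter. Finding the first action of a one-dimensional convex dynamic program is #P-hard when there are random inputs (see Sutter et al., 2020). The closest result is that of Kawamura (2010), extended by Kawamura et al. (2014): a scalar Lipschitz differential equation can have a PSPACE-hard solution. There, however, the right-hand side is a freely programmed function of time and state.

The goal of this paper is to show that, with a limited nutrient, the explicit criteria do not survive this step. We first prove that a storage network can impose an almost arbitrary time dependence on the costate equation, although all its coefficients are constant. We then use that equation to evaluate quantified Boolean formulas. Unless P = PSPACE, no criterion that can be evaluated in polynomial time determines whether the cell should start by growing or by storing.

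## 2. Model

The states $x_N,x_M,x_E$ are the amounts of nutrient, storage compound and enzyme, measured in units of mass. Enzyme is produced at rate $v_E\ge0$ and costs $a_E\ge1$ units of nutrient per unit. Time is scaled so that this reaction has catalytic constant 1.

The *storage network* has $r$ irreversible reactions with fluxes $v\ge0$. Its internal metabolites are in quasi steady state, $Sv=0$. It produces storage at rate $c_M^{\mathrm T}v$ and consumes nutrient at rate $c_N^{\mathrm T}v$. The one enzyme catalyzes all reactions:
$$v_E+\sum_{j=1}^r \frac{v_j}{k_j}\le x_E .$$
The storage rates $m$ and nutrient consumption rates $a$ available to one unit of enzyme form the polygon
$$P=\Big\{(c_M^{\mathrm T}v,\;c_N^{\mathrm T}v):\ v\ge0,\ Sv=0,\ \sum_j v_j/k_j\le1\Big\}.$$
We assume that no mass is created, so that $0\le m\le a$ on $P$. With $u_E=v_E/x_E$, the optimization problem is
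$$
\begin{aligned}
\max\quad & J=\int_0^T (x_M+x_E)\,dt\\
\text{s.t.}\quad & \dot x_N=-(a+a_Eu_E)x_E,\qquad \dot x_M=mx_E,\qquad \dot x_E=u_Ex_E,\\
& 0\le u_E\le1,\qquad (m,a)\in(1-u_E)P,\\
& x_N\ge0,\qquad (x_N,x_M,x_E)(0)=(N_0,0,1),
\end{aligned}\tag{1}
$$
where $N_0>0$. Its optimal value is denoted by $V$. The model of Waldherr and Lindhorst (2017) is the case in which $P$ is a segment.

The growth mode is *exponential* if $u_E=1$, *linear* if $u_E=0$ and $m>0$, and *stationary* if all fluxes vanish. The storage pathway may change within a linear phase.

All our lower bounds use *standard instances*, defined by
$$a_E=2,\qquad T=3.01,\qquad N_0=3.65,\qquad k_1=\dots=k_r=5(r+1),$$
with all entries of $S,c_M,c_N$ in $\{0,\pm1\}$. A standard instance is thus determined by which species each reaction consumes and produces.

## 3. Background in optimization and complexity

We use the following multiplier theorem (Luenberger, 1969, Section 8.6). Let $J$ and $h$ be affine functionals on a convex set, with $h>0$ somewhere. If $\sup\{J:h\ge0\}$ is finite, then
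$$\sup\{J:h\ge0\}=\min_{\gamma\ge0}\ \sup\,(J+\gamma h).\tag{2}$$

Rational input data are written in binary. A precision parameter $p$, which stands for an error $2^{-p}$, is written in unary. We use the standard fact that a polynomial-time algorithm, restricted to a given input length, can be converted into a Boolean circuit in polynomial time.

Deciding a quantified Boolean formula $\exists b_1\forall b_2\cdots\exists b_{n-1}\forall b_n\,\chi(b)$ is PSPACE-complete (Stockmeyer and Meyer, 1973). An OR of ANDs is a NAND of NANDs. The formula's value is therefore the root value of a complete binary NAND tree of even depth $n\ge2$ with leaf values $\chi(b)$. We write $+1$ for true and $-1$ for false, so that
$$\operatorname{NAND}(\alpha,\beta)=\tfrac12(1-\alpha-\beta-\alpha\beta).\tag{3}$$

Throughout, $z^+=\max(z,0)$, and the constants in $O(\cdot)$ are absolute.

## 4. Results

### 4.1 Costate dynamics and optimality conditions

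Let $s=T-t$ be the remaining time and $\gamma\ge0$ a price for the nutrient. The best return from using one unit of enzyme for storage is
$$G_\gamma(s)=\max_{(m,a)\in P}(sm-\gamma a)\ge0 .$$
Define the enzyme costate by
$$\lambda_\gamma'(s)=1+\max\{\lambda_\gamma(s)-\gamma a_E,\ G_\gamma(s)\},\qquad\lambda_\gamma(0)=0.\tag{4}$$
The switching function is $\varphi_\gamma=\lambda_\gamma-\gamma a_E-G_\gamma$, and the dual function is $D(\gamma)=\lambda_\gamma(T)+\gamma N_0$.

For any control, including one that violates $x_N\ge0$, set
$$\Delta_\gamma=\max\{\lambda_\gamma-\gamma a_E,G_\gamma\}-\big[u_E(\lambda_\gamma-\gamma a_E)+sm-\gamma a\big]\ \ge0 .$$
The time derivative of $\lambda_\gamma(s)x_E+sx_M+\gamma x_N$ is $-x_E-x_M-x_E\Delta_\gamma$. Integration gives
$$J+\gamma x_N(T)=D(\gamma)-\int_0^Tx_E\Delta_\gamma\,dt.\tag{5}$$

**Proposition 1 (Optimality conditions).** *Problem (1) has an optimal solution, and $V=\min_{\gamma\ge0}D(\gamma)$. Let $\gamma^\ast$ be a minimizer. Every optimal solution satisfies $\gamma^\ast x_N(T)=0$. Almost everywhere, it is exponential where $\varphi_{\gamma^\ast}>0$, and linear where $\varphi_{\gamma^\ast}<0$ and $G_{\gamma^\ast}>0$.*

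*Proof.* Since $x_N$ is nonincreasing, its constraint is equivalent to $x_N(T)\ge0$. The fluxes $(v_E,v)$ satisfying the other constraints form a closed, bounded, convex subset of $L^2$. On this set, $J$ and $x_N(T)$ are continuous and affine. Hence an optimum exists, and (2) applies because zero flux gives $x_N(T)>0$.

A control maximizing the bracket in $\Delta_\gamma$ pointwise has $\Delta_\gamma=0$. By (5), the inner supremum in (2) is therefore $D(\gamma)$. For an optimal solution, (5) now forces $\gamma^\ast x_N(T)=0$ and $\Delta_{\gamma^\ast}=0$ almost everywhere. The latter gives the stated modes. ∎

### 4.2 Optimal solutions on short horizons

If no control can exhaust the nutrient by time $T$, then $\gamma^\ast=0$. We have $G_0(s)=s\,m_{\max}$, where $m_{\max}=\max_P m$ is found by one linear program. Equation (4) is then the same as for a single storage reaction, so the short-horizon solution of Waldherr and Lindhorst (2017) applies. For $m_{\max}\le1$, growth is exponential throughout. Otherwise, it is exponential while $s>2(1-1/m_{\max})$ and linear afterwards.

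For $\gamma^\ast>0$, the shape of $P$ enters through $G_{\gamma^\ast}$. We next show how much freedom there is in this shape.

### 4.3 Storage networks with prescribed trade-offs

**Proposition 2 (Realization of a polytope).** *Let $Y$ be a nonempty rational polytope given by inequalities. Let $m,a$ be rational affine functions with $0\le m\le a\le10$ on $Y$. One can construct in polynomial time a standard instance with*
$$P=\operatorname{conv}\big(\{0\}\cup\{(m(y),a(y)):y\in Y\}\big).$$

*Proof.* Adjoin $m$ and $a-m$ as coordinates. Add slack variables, and translate and rescale the other coordinates. In this way $Y$ becomes the set of nonnegative solutions of rational linear equations, and every coordinate is at most 10 on this set. Write the constant terms as multiples of a further variable $y_\ast=10$.

Clear the denominators of each equation, and divide it by a power of two exceeding the moduli of its coefficients. By binary expansion, it becomes a signed sum of distinct terms $2^{-l}y$. Introduce variables for these terms, using $y=y'+y''$ and $y'=y''$ for each halving. All coefficients are now $0,\pm1$, and all variables remain in $[0,10]$. Give each variable $y$ other than $y_\ast$ a partner $\bar y\ge0$ with $y+\bar y=y_\ast$.

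Now drop the condition $y_\ast=10$. Take one reaction for each variable and one internal metabolite for each equation. The reaction for $m$ also converts one unit of nutrient into storage, and the reaction for $a-m$ also burns one unit of nutrient.

With $r$ reactions, the total flux is $(r+1)y_\ast/2$. For $k_j=5(r+1)$, the capacity constraint of one unit of enzyme therefore reads $y_\ast\le10$. Since $y_\ast=0$ forces all fluxes to vanish, the polygon is as claimed. ∎

Call $F$ an *LP function* if it is given as
$$F(s)=\max_{y\in Y}\big(m(y)s-a(y)\big),$$
with $Y$ a nonempty rational polytope, $m,a$ rational affine, and $m\ge0$ on $Y$. LP functions are closed under composition. Indeed,
$$F_1(F_2(s))=\max_{y\in Y_1,\ y'\in Y_2}\big[m_1(y)\big(m_2(y')s-a_2(y')\big)-a_1(y)\big],$$
and the substitution $\tilde y=m_1(y)y'$ makes the objective and the constraints linear. The numbers of variables and of constraints add.

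The next construction starts from the tent map approximation of a parabola (Yarotsky, 2017), which Beach et al. (2022) used in optimization. We attach a circuit to it, using linear inequalities for the gates as in Dobkin et al. (1979).

**Proposition 3 (Perturbed parabola).** *Let $f$ be a step function on the $2^d$ equal cells of $[0,1]$, with values in $2^{-d}\{1,\dots,2^d\}$, given by a circuit. Let $\tau\in(0,1)$ be rational. One can compute a rational $\varepsilon\in(0,\tau^2]$, and then for any $K\ge d$ two LP functions $Q_0,Q$ with slopes in $[0,2]$, such that:*

1. *$Q_0(z)=0$ for $z\le0$, and $z^2-4^{-K}\le Q_0(z)\le z^2$ for $z\in[0,1]$.*
2. *$0\le Q_0\le Q\le Q_0+\varepsilon$ everywhere.*
3. *$|Q(z)-z^2-\varepsilon f(z)|\le4^{-K}$ for all $z\in[0,1]$ at distance at least $\tau$ from $2^{-d}\mathbb Z$.*

*The number $\varepsilon$ is found in polynomial time, and the functions in time polynomial in the input size and $K$.*

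*Proof.* Take variables $y_0,\dots,y_K\in[0,1]$ subject to
$$\sigma_i^0:=2y_{i-1}-y_i\ge0,\qquad \sigma_i^1:=2-2y_{i-1}-y_i\ge0\qquad(1\le i\le K).$$
Put $q_i=y_i-\sum_{l>i}4^{i-l}y_l$ and $Q_0(z)=\max_y(2zy_0-q_0)$.

For $z\in[0,1]$, define $z_0=z$ and $z_i=1-|2z_{i-1}-1|$. Let $b_i=1$ if $z_{i-1}>\frac12$, and $b_i=0$ otherwise. Set $\Gamma_i=z_i^2-2z_iy_i+q_i$. Using $q_{i-1}=y_{i-1}-y_i/2+q_i/4$, we find for either value of $b_i$ that
$$\Gamma_{i-1}=\tfrac14\Gamma_i+|z_{i-1}-\tfrac12|\,\sigma_i^{b_i}.$$
Consequently,
$$z^2-(2zy_0-q_0)=\sum_{i=1}^K4^{1-i}|z_{i-1}-\tfrac12|\,\sigma_i^{b_i}+4^{-K}\big[(z_K-y_K)^2+y_K(1-y_K)\big].\tag{6}$$
The right side is nonnegative, and it is at most $4^{-K}$ at the feasible point $y_i=z_i$. Taking $z=0$ shows that $q_0\ge0$, with equality at $y=0$. This proves statement 1 and $Q_0\ge0$.

Away from the cell boundaries, $b_1,\dots,b_d$ is the Gray code of the cell containing $z$. By De Morgan's laws, the $d$ binary digits of $1-f(z)$ are computed from the $2d$ statements "$b_i=b$" by a circuit of binary AND and OR gates. Its number $g$ of gates is polynomial. Give each wire a variable $w\in[0,1]$, subject to

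- $w\ge1-\sigma_i^b/\tau$ for the input "$b_i=b$";
- $w\ge w'+w''-1$ for an AND gate with inputs $w',w''$;
- $w\ge w'$ and $w\ge w''$ for an OR gate.

With $w_1,\dots,w_d$ denoting the outputs, define
$$\varepsilon=4^{-d}2^{-g}\tau^2,\qquad Q(z)=\max_{y,w}\Big[2zy_0-q_0+\varepsilon\Big(1-\sum_{l=1}^d2^{-l}w_l\Big)\Big].$$
Setting all wires to 1 is feasible for every $y$, so statement 2 holds.

Let $z$ be as in statement 3. For $i\le d$, the number $|z_{i-1}-\frac12|$ is $2^{i-1}$ times the distance from $z$ to the odd multiples of $2^{-i}$. It is therefore at least $\tau$. At $y_i=z_i$ we have $\sigma_i^{b_i}=0$ and $\sigma_i^{1-b_i}=4|z_{i-1}-\frac12|\ge\tau$. The correct $0/1$ wire values are thus feasible, and $Q(z)\ge z^2+\varepsilon f(z)-4^{-K}$.

Conversely, take any feasible point and let $\sigma=\max_{i\le d}\sigma_i^{b_i}$. By induction over the gates, each wire whose correct value is 1 has $w\ge1-2^g\sigma/\tau$. The circuit term in $Q$ is hence at most
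$$\varepsilon f(z)+\varepsilon2^g\sigma/\tau=\varepsilon f(z)+4^{-d}\tau\sigma.$$
By (6), $2zy_0-q_0\le z^2-4^{-d}\tau\sigma$. Adding the two bounds gives $Q(z)\le z^2+\varepsilon f(z)$. ∎

### 4.4 Optimal solutions on long horizons

For standard instances we use the shifted remaining time
$$\xi=s-2=1.01-t .$$
Suppose that $\gamma=1$ and $G_1(s)=(e^\xi-1)^+$. Then (4) gives $\lambda_1-2=G_1$ for all $\xi\ge0$, so storage and enzyme production are tied. We will perturb this tie.

A *profile* is a function $\theta:[0,1.01]\to[0,1]$ of bounded variation that vanishes on $[0,1)$. Its *response* $\psi$ solves
$$\psi'(\xi)=\max\{\psi(\xi),\theta(\xi)\},\qquad\psi(0)=0.\tag{7}$$
A family of profiles indexed by binary strings is *efficient* if it has two properties. The total variation is at most exponential in a polynomial of the index length. Also, $\theta(\xi)$ can be computed to within $2^{-p}$ in polynomial time from the index, $p$, and a rational $\xi$.

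**Proposition 4 (Realization of a profile).** *Given a member $\theta$ of an efficient family and a rational $\mu\in(0,1)$, one can construct in polynomial time a standard instance and a rational $\varepsilon>0$ such that*
$$\big|V-4.65-e^{1.01}-\varepsilon\psi(1.01)\big|\le\varepsilon\mu .\tag{8}$$
*Moreover, for $t\in[0,0.01]$ outside a set of measure at most $\mu$, every optimal solution is exponential where $(\psi-\theta)(\xi)\ge\mu$, and linear where $(\psi-\theta)(\xi)\le-\mu$.*

*Proof.* Let $\delta=c_0\mu^2$, where $c_0>0$ is a sufficiently small absolute rational constant.

*Step 1: the network.* Extend $\theta$ by zero. For each of the $2^d$ equal cells of $[0,1]$, compute a rational point in its preimage under $\xi\mapsto e^{\xi/2}-1$. Evaluate $\theta$ there and round the result. This gives a step function $f$ as in Proposition 3, with
$$\int_0^{1.01}\big|f(e^{\xi/2}-1)-\theta(\xi)\big|\,d\xi=O\big(2^{-d}(1+\operatorname{Var}\theta)\big).$$
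Choose $d$ so that this integral is at most $\delta$. Apply Proposition 3 with $\tau=2^{-d}\delta$, and then choose $K$ with $2^{-K}\le\varepsilon\delta$. Both $d$ and $K$ can be taken polynomially bounded, and $\varepsilon\le\delta$.

We approximate the exponential by repeated squaring, as in Ben-Tal and Nemirovski (2001). Put
$$R(X)=2X-1+Q_0(X-1),\qquad \tilde R(X)=2X-1+Q(X-1),$$
$$X_0=1+2^{-K}\xi,\qquad X_{k+1}=R(X_k),\qquad F(s)=\tilde R(X_{K-1})-1 .$$
Then $F$ is an LP function of polynomial size. Since $R(X),\tilde R(X)\ge2X-1$, we have $F(s)\ge\xi$ everywhere. For $\xi\le0$ we also have $F(s)\le\xi+\varepsilon$.

For $0\le\xi\le1.25$, let $\bar X_k=\exp(2^{k-K}\xi)$ for $k\le K-1$. By induction, $1\le X_k\le\bar X_k<2$, and
$$\bar X_0-X_0\le2\cdot4^{-K},\qquad \bar X_{k+1}-X_{k+1}\le2\bar X_k(\bar X_k-X_k)+4^{-K}.$$
As $\prod_{k\le K-2}\bar X_k<2$, it follows that $X_{K-1}=e^{\xi/2}+O(2^{-K})$. The function $\tilde R$ has Lipschitz constant 4. Therefore
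$$F(s)=e^\xi-1+O(\varepsilon)\qquad(0\le\xi\le1.25).\tag{9}$$
Outside a subset of measure $O(2^d\tau)=O(\delta)$, statement 3 of Proposition 3 gives the sharper estimate
$$F(s)=e^\xi-1+\varepsilon f(e^{\xi/2}-1)+O(\varepsilon\delta).\tag{10}$$

Write $F(s)=\max_{y\in Y}(m(y)s-a(y))$. Since $F(1)<0$, we have $m<a$ on $Y$. For $s\in[0,T]$, the slope $m$ of a maximizer is a subgradient of $F$. By convexity and (9),
$$m\le\frac{F(3.25)-F(3.01)}{0.24}<3.2,\qquad a=sm-F(s)\le2.2s+2<10 .$$
Adding the constraint $a\le10$ to $Y$ thus leaves $F$ unchanged on $[0,T]$. Proposition 2 now yields a standard instance with $G_1=F^+$ on $[0,T]$.

*Step 2: the costate.* For $s<2$, define $G^\circ(s)=0$ and $\lambda^\circ(s)=s$. For $s\ge2$, define
$$G^\circ(s)=e^\xi-1+\varepsilon\theta(\xi),\qquad\lambda^\circ(s)=e^\xi+1+\varepsilon\psi(\xi).$$
By (7), $\lambda^\circ$ solves (4) with $\gamma=1$ and with $G^\circ$ in place of $G_1$. Equations (9) and (10), together with the bound for $\xi\le0$, give
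$$\|G_1-G^\circ\|_{L^1[0,T]}=O(\varepsilon\delta).$$
Also $|G_\gamma-G_1|\le10|\gamma-1|$. Gronwall's inequality therefore gives, for every $\gamma\ge0$,
$$\|\lambda_\gamma-\lambda^\circ\|_\infty+\int_0^{1.01}\big|\varphi_\gamma(2+\xi)-\varepsilon(\psi-\theta)(\xi)\big|\,d\xi=O\big(\varepsilon\delta+|\gamma-1|\big).\tag{11}$$

*Step 3: the nutrient price.* The price $\gamma^\ast$ is determined by the problem, so we must show that it is close to 1. Consider two controls, ignoring the nutrient constraint. Both have $\Delta_1=0$ for $t<0.01$ and are stationary for $t>1.01$. In between, the first is exponential, while the second has $u_E=0$ and uses a point of $P$ attaining $G_1(s)$.

On the middle interval, $\psi=\theta=0$ almost everywhere, and both controls have $\Delta_1\le|\varphi_1|$. On the last interval, $\Delta_1\le|\lambda_1-\lambda^\circ|+G_1$. By (5) and Step 2, both controls satisfy
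$$J+x_N(T)\ge D(1)-O(\varepsilon\delta).$$
They also satisfy $J+\gamma^\ast x_N(T)\le D(\gamma^\ast)\le D(1)$. Subtraction gives
$$(\gamma^\ast-1)\,x_N(T)\le O(\varepsilon\delta).\tag{12}$$

The first control consumes at most $e^{0.01}\big(0.1+2(e-1)\big)<3.6$ units of nutrient. The second has $a=sG_1'-G_1$ almost everywhere on the middle interval, and $x_E\ge1$. By (9), it consumes at least
$$\int_2^3(sG_1'-G_1)\,ds=3G_1(3)-2G_1(2)-2\int_2^3G_1\,ds=e+1+O(\varepsilon)>3.7 .$$
Since $N_0=3.65$, the first control has $x_N(T)>0.05$ and the second has $x_N(T)<-0.05$. Applying (12) to both gives $|\gamma^\ast-1|=O(\varepsilon\delta)$.

*Step 4: the optimal solutions.* At $\gamma=\gamma^\ast$, the right side of (11) is $O(\varepsilon\delta)$. Since $V=\lambda_{\gamma^\ast}(T)+3.65\gamma^\ast$, this proves (8). By Markov's inequality,
$$|\varphi_{\gamma^\ast}-\varepsilon(\psi-\theta)|<\varepsilon\mu$$
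outside a set of measure $O(\delta/\mu)$, which is at most $\mu$ by the choice of $c_0$. Finally, $G_{\gamma^\ast}>0$ for $s\ge3$ by (9) and Step 3. Proposition 1 gives the stated modes. ∎

A first consequence is that the order of the growth modes can be prescribed.

**Proposition 5 (Arbitrary growth schedules).** *Let $C$ be a Boolean circuit with $n$ inputs, and divide $[0,1/200]$ into $2^n$ equal intervals $I_0,\dots,I_{2^n-1}$. From $C$ and $p$ one can construct in polynomial time a standard instance with the following property. Outside a set of measure $2^{-p}$, every optimal solution is exponential on $I_j$ if $C$ accepts $j$, and linear on $I_j$ otherwise.*

*In particular, there are standard instances with $n^{O(1)}$ reactions in which every optimal solution changes between the two modes at least $2^n-1$ times.*

*Proof.* Let $\theta=1$ on $[1,1.005)$. For $t\in I_j$, let $\theta(1.01-t)=0$ if $C$ accepts $j$, and $\theta(1.01-t)=1$ otherwise. These profiles form an efficient family. Equation (7) gives $0.005\le\psi\le0.01$ on $[1.005,1.01]$. Apply Proposition 4 with $\mu=\min\{0.005,2^{-p}\}$.

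For the last claim, let $C$ accept the even numbers and take $p=n+8$. The exceptional set then has smaller measure than any $I_j$. ∎

### 4.5 Complexity of the optimal growth mode

In Proposition 5, the mode at a given time can still be read off from the circuit. We now let the response (7) perform a computation. The levels of a formula are kept at different scales of one real variable, an idea used by Kawamura (2010). Each subformula adds its value to the variable while preserving the unknown previous content, in the manner of Ben-Or and Cleve (1992).

**Proposition 6 (Evaluation of a formula).** *There is an efficient family of profiles, indexed by quantified Boolean formulas, with the following property. If the formula has value $\operatorname{val}\in\{\pm1\}$, then*
$$\operatorname{val}\cdot(\psi-\theta)\ge\omega\quad\text{on }[1.005,1.01],$$
*where $\omega\in(0,1)$ is a rational number computable from the formula in polynomial time.*

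*Proof.* Consider the NAND tree of depth $n$ from Section 3. Put
$$\ell=2\cdot6^n-1,\qquad\eta=\frac1{200\ell},\qquad\rho=e^{\eta/2},\qquad h=\sinh\frac\eta2,\qquad\kappa=2\cosh\frac\eta2-1 .$$
Then $h<1/400$ and $1<\rho,\kappa<1.01$. Let $\Phi(w)=\rho w$ for $w\ge0$, and $\Phi(w)=w/\rho$ for $w\le0$. A *word* is a sequence of maps, called letters, each of which is either $\Phi$ or a translation.

*Step 1: words for the nodes.* For each node $\nu$ of height $i$ and each real $c\ne0$, we construct a word $W(\nu,c)$ of length $2\cdot6^i-1$ that acts as
$$w\mapsto w+c\operatorname{val}(\nu)\qquad\text{for }|w|\le100|c|.\tag{13}$$
For a leaf, this is a single translation.

Let $\nu$ have children $\nu_1,\nu_2$ with values $\alpha,\beta$. A *block* consists of a translation, a word for $\nu_1$ and a word for $\nu_2$. As long as (13) applies to the children, a block adds a prescribed affine function of $\alpha$ and $\beta$. Put
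$$\varsigma=-\operatorname{sign}c,\qquad A=\frac{|c|}{2h},\qquad U=A(1+\alpha+\varsigma\beta).$$
The word $W(\nu,c)$ has five parts:

1. a block adding $U$;
2. the letter $\Phi$;
3. a block adding $-2U$;
4. the letter $\Phi$;
5. a block adding $\kappa U+\frac12(c-3|c|)-c^+\alpha$.

It contains six child words and five other letters, which gives the stated length.

We have $|U|\in\{A,3A\}$ and $|w|\le200hA\le A/2$. The first $\Phi$ therefore receives a number of sign $\sigma=\operatorname{sign}U$. The second receives $\rho^\sigma(w+U)-2U$, which has sign $-\sigma$. The two factors multiplying $w$ cancel, and the value after part 4 is
$$w+U-2\rho^{-\sigma}U=w-\kappa U+2h|U| .$$
For $\alpha,\beta\in\{\pm1\}$, we have $|1+\alpha+\varsigma\beta|=\frac12(3+\alpha+\varsigma\beta+\varsigma\alpha\beta)$. The value after part 5 is thus
$$w+\tfrac c2(1-\alpha-\beta-\alpha\beta).$$
By (3), this is (13).

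It remains to check that (13) applies to the children. Their six coefficients have moduli in $[A/2,2A]$. Following the five parts in order, the value before and after each child word and each other letter has modulus at most $11A$. This is less than $100(A/2)$, so the induction is complete.

Apply $W(\text{root},1)$ to $w_0=0$, and let $w_j$ be the value after $j$ letters. Then $w_\ell=\operatorname{val}$. The coefficients grow by a factor of at most $1/h\le2/\eta$ per level. All translations and all $w_j$ are therefore bounded in modulus by $\Lambda=6(2/\eta)^n$.

*Step 2: the profile.* Let $n_j$ count the letters $\Phi$ among the first $j$ letters. Set
$$\omega=\frac\eta{20\Lambda},\qquad \xi_j=1+j\eta,\qquad B_j=\frac\eta2(j-n_j)e^{j\eta}.$$
On $[\xi_j,\xi_{j+1})$, for $0\le j<\ell$, define
$$
\theta(\xi)=\begin{cases}
B_je^{\xi-\xi_j}&\text{if letter }j+1\text{ is }\Phi,\\[2pt]
(B_{j+1}-B_j+\omega\rho^{n_j}c)/\eta&\text{if it is the translation by }c.
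\end{cases}
$$
On the remaining interval $[\xi_\ell,1.01]=[1.005,1.01]$, let $\theta(\xi)=B_\ell e^{\xi-\xi_\ell}$.

Since $\ell\eta=1/200$, we have $0\le B_j<0.003$ and $\omega\rho^{n_j}\Lambda\le\eta/10$. On a translation interval, $(B_{j+1}-B_j)/\eta\in[0.5,0.51]$, and so $\theta\in[0.4,0.61]$. In particular, $\theta$ takes values in $[0,1]$.

We prove by induction that
$$\psi(\xi_j)=B_j+\omega\rho^{n_j}w_j .\tag{14}$$
This holds for $j=0$. On a translation interval, $\psi$ stays below $0.01<\theta$. It therefore increases by exactly $\eta\theta$, which preserves (14).

On a $\Phi$ interval, $\theta'=\theta$, so the difference $z=\psi-\theta$ satisfies $z'=z^+$. Over the interval, $z$ is mapped to $\rho\Phi(z)$. Since $B_{j+1}=e^\eta B_j$ and $\Phi$ is positively homogeneous, (14) is again preserved.

On the last interval we also have $z'=z^+$, with initial value $\omega\rho^{n_\ell}\operatorname{val}$. Hence $\operatorname{val}\cdot z\ge\omega$ there.

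*Step 3: efficiency.* The profile has total variation $O(\ell)$. The length of a word and its number of letters $\Phi$ depend only on the height of its node. We can thus find letter $j+1$ and the count $n_j$ by descending the recursion, evaluating at most one leaf.

The coefficient of a child is the modulus of its parent's coefficient times one of the numbers
$$\pm\frac1{2h},\qquad\pm\frac1h,\qquad\pm\frac\kappa{2h},\qquad\frac\kappa{2h}-1 .$$
All signs are therefore known exactly. Products of at most $n$ such numbers can be computed to within $2^{-p}$ in polynomial time. The same then holds for $\theta$ at any rational argument. ∎

Combining the two constructions gives the main result.

**Theorem 7 (Complexity of optimal storage).**

*(a) From a quantified Boolean formula and $p$, one can construct in polynomial time a standard instance with the following property. On $[0,1/200]$, outside a set of measure $2^{-p}$, every optimal solution is exponential if the formula is true and linear if it is false. In particular, computing an optimal enzyme amount $x_E(1/200)$ to within $10^{-3}$ is PSPACE-hard.*

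*(b) Given a standard instance and $p$, computing $V$ to within $2^{-p}$ is PSPACE-hard.*

*(c) For every rational instance of (1), $V$ can be computed to within $2^{-p}$ in space polynomial in the input size, $p$ and $T$.*

*Proof.* Apply Proposition 4 to the profile of Proposition 6, with $\mu=\min\{\omega/2,2^{-p}\}$. The times $t\in[0,1/200]$ correspond to $\xi\in[1.005,1.01]$, so the modes are as stated in (a). For $p=10$, we obtain $x_E(1/200)>1.004$ for a true formula and $x_E(1/200)<1.001$ for a false one. This proves (a).

For the same instance, (8) shows that
$$\operatorname{val}\cdot\big(V-4.65-e^{1.01}-\varepsilon\theta(1.01)\big)\ge\varepsilon\omega/2 .$$
The rational number $\varepsilon\omega$ has polynomial length. The terms subtracted from $V$ can be computed to polynomially many bits in polynomial time. Polynomially many bits of $V$ therefore determine $\operatorname{val}$, which proves (b).

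For (c), note that $\gamma\ge T$ implies $G_\gamma=0$ and $\lambda_\gamma(s)=s$ on $[0,T]$. By Proposition 1, $V=\min_{0\le\gamma\le T}D(\gamma)$. The right side of (4) is evaluated by one linear program. It has Lipschitz constant 1 in $\lambda$, and Lipschitz constants of polynomial bit length in $s$ and $\gamma$.

By Gronwall's inequality, Euler's method with an exponentially small step and polynomially many bits computes $D(\gamma)$ to the required accuracy. The same inequality shows that an exponentially fine grid suffices for minimizing over $\gamma$. Only the counters, the current iterate and the best value need to be stored. ∎

## 5. Conclusions

The explicit analysis of Waldherr and Lindhorst (2017) extends to arbitrary storage networks as long as the nutrient cannot run out. With a limited nutrient, the same three-state model can follow any schedule described by a circuit, up to an exponentially small set of times. Its optimal growth mode on a fixed initial interval is PSPACE-hard to determine. Unless NP = PSPACE, that mode does not in general even have a short certificate that can be checked in polynomial time. For the optimal value on polynomially bounded horizons, the lower bound is matched by a polynomial-space algorithm.

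These are worst-case statements about exact optima and about values at high precision. The constructed networks keep storage and enzyme production almost tied, so very different trajectories have nearly equal objective values. The results do not obstruct finding nearly optimal solutions by time discretization, and they do not suggest that natural networks behave in this way. They do show that an efficient general criterion for optimal storage, if P ≠ PSPACE, requires further assumptions on the trade-off between rate and yield.
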